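# The price of exchangeable mark bins in the current status continuous mark model

Claude

*Autonomous unpublished manuscript*

## Abstract

An event time is subject to current status censoring, and a mark in $(0,1]^d$ is revealed only if the event has occurred. We assume that the joint density is Hölder of order $\rho\in(0,1]$, and that it and the inspection density are bounded away from zero and infinity. We study procedures that cut the mark space into equal cubes, treat the cubes as unordered labels, and return probability distributions that are uniform in the mark on each cube. Posteriors from the symmetric Dirichlet histogram priors of Jongbloed, van der Meulen and Pang are examples.

Whatever the number of bins, no such procedure estimates the joint distribution function with a worst-case supremum norm rate better than $(n\log n)^{-(1+\rho)/(3+d)}$. For $\rho<d/2$ this is polynomially slower than the minimax rate, and we show that it is attained, logarithm included. We also prove that the flat Dirichlet posterior with suitably chosen bins contracts at rate $(\log n/n)^{(1+\rho)/(3+\max(d,2\rho))}$. For a scalar mark, the best exponent available to these priors is therefore $\min\{(1+\rho)/4,\ (1+\rho)/(3+2\rho)\}$.

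## 1 Introduction

### 1.1 Problem formulation

Let $X\in[0,1]$ be an event time and $Y\in(0,1]^d$ a mark, with joint density $f_0$ and distribution function $F_0$. A subject is inspected once, at an independent time $T$ with density $g$. We observe $(T,Z)$, where $Z=Y$ if $X\le T$ and $Z=0$ otherwise. The aim is to estimate $F_0$ from a sample $\mathcal D_n$ of $n$ independent subjects.

For $d=1$, Jongbloed, van der Meulen and Pang (2019), henceforth JMP, put histogram priors on $f_0$. For $\rho$-Hölder densities they prove pointwise posterior contraction at rate $(n/\log n)^{-\rho/(3(\rho+2))}$. They conjecture that the optimal exponent is $\rho/(2(\rho+2))$, leave global metrics open, and suggest a prior on the number of bins as a route to adaptation. They also observe that their Dirichlet prior does not tie neighbouring bins together, which motivates their second prior, based on a graph Laplacian.

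It is not obvious that this defect should matter for a distribution function, since summing over bins averages out their noise. We determine when it matters, and how far the rate can be improved by tuning the Dirichlet prior.

### 1.2 Related literature

Maathuis and Wellner (2008) showed that the nonparametric maximum likelihood estimator is inconsistent in this model. They and Hudgens, Maathuis and Gilbert (2007) repair it by discretising the mark into competing risks. For a fixed number of risks, Groeneboom, Maathuis and Wellner (2008) obtain the rate $n^{-1/3}$.

Groeneboom, Jongbloed and Witte (2011) obtain the pointwise rate $n^{-2/5}$ with kernel estimators, for twice differentiable $F_0$ and $g$. These estimators need not be distribution functions. Their sufficient conditions for positivity include $n\alpha_n^3\beta_n\to\infty$, where $\alpha_n$ and $\beta_n$ are the time and mark bandwidths. The same product governs our lower bound.

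The closest mechanism we know of comes from isotonic regression. Banerjee, Durot and Sen (2019) show that averaging isotonic estimators over many subsamples worsens the maximal risk. Dai, Song, Barber and Raskutti (2020) show that the isotonic estimator has bias of order $n^{-\beta/3}$, up to logarithms, at smoothness $\beta\in[1,2]$. Mark bins resemble such subsamples. Those results concern one estimator applied to each subsample separately, whereas our procedures are arbitrary and may pool information across bins.

Studying an equivariant rule through a random permutation is an idea from compound decision theory; see Hannan and Robbins (1955) and Greenshtein and Ritov (2009). Other methods for lower bounds on contraction rates are given by Castillo (2008) and Hoffmann, Rousseau and Schmidt-Hieber (2015). Castillo (2014) obtains supremum norm rates for Dirichlet histograms with uncensored data.

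### 1.3 Contribution

Put
$$
r_n=(n\log n)^{-\frac{1+\rho}{3+d}},\qquad s_n=\Big(\frac{\log n}{n}\Big)^{\frac{1+\rho}{3+2\rho}}.
$$
All results assume that $f_0$ is $\rho$-Hölder with $\rho\le 1$, and that $f_0$ and $g$ are bounded above and below. The minimax rate in supremum norm is then $s_n$ for every $d$. This is routine, and Lemma A.2 records it for comparison.

Our main result is the lower bound $r_n$ for every prior on binned distributions that is exchangeable over a regular grid of mark bins. It allows any number of bins, any modelling of the time direction, and any hyperprior that preserves exchangeability. Up to logarithms, one fixed density defeats all these priors, even when the data choose the number of bins from a polynomial range.

For $\rho<d/2$, the cause of the loss is the combination of two requirements: symmetry in the mark bins and nonnegativity of the estimated masses. Either alone permits the rate $s_n$. Together they give exactly $r_n$.

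The flat Dirichlet posterior, with bins chosen according to $\rho$, reaches the best exponent in this class. For $d=1$ the exponents of $1/n$ compare as follows.

| | $\rho<1/2$ | $1/2\le\rho\le1$ |
|---|---|---|
| Proved in JMP (pointwise) | $\rho/(3\rho+6)$ | $\rho/(3\rho+6)$ |
| Conjectured optimal in JMP | $\rho/(2\rho+4)$ | $\rho/(2\rho+4)$ |
| Best for exchangeable priors (supremum norm) | $(1+\rho)/4$ | $(1+\rho)/(3+2\rho)$ |
| Minimax (supremum norm) | $(1+\rho)/(3+2\rho)$ | $(1+\rho)/(3+2\rho)$ |

The lower bound does not cover the graph-Laplacian prior, or Dirichlet parameters that vary with the mark.

### 1.4 Outline

Section 2 defines the class of procedures. Section 3 states the results and derives the lower bound from two lemmas, which are proved in Section 4. Section 5 proves the upper bounds and Section 6 discusses what remains open. Technical lemmas are in the appendix.

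### 1.5 Notation

We identify a distribution with its distribution function $F$, and write $P_F$ for the corresponding measure. Probability and expectation under $f_0$ are $\mathbb P_0$ and $\mathbb E_0$. The relation $\lesssim$ denotes an inequality up to a constant, and $\asymp$ denotes such inequalities in both directions. Unless stated otherwise, constants depend only on $d$, $\rho$ and the number $b$ in Section 3. Symbols introduced within a proof are local to it.

## 2 Likelihood and prior specification

### 2.1 Likelihood

For an integer $M\ge1$, divide $(0,1]^d$ into $K=M^d$ half-open cubes $B_1,\dots,B_K$ of side $1/M$. Call $F$ *$M$-binned* if
$$P_F=\sum_{k=1}^K\nu_k\otimes\mathrm{Unif}(B_k)$$
for some nonnegative measures $\nu_k$ on $[0,1]$. Give subject $i$ the label $\kappa_i=k$ if $Z_i\in B_k$, and $\kappa_i=0$ if $Z_i=0$. Given $T=t$, the label has probabilities
$$
q_{F,0}(t)=P_F(X>t),\qquad q_{F,k}(t)=P_F(X\le t,\ Y\in B_k).
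$$
On $M$-binned distributions the likelihood is proportional to
$$
\prod_{i=1}^n q_{F,\kappa_i}(T_i).\tag{1}
$$

### 2.2 Prior specification

A permutation $\sigma$ of $\{1,\dots,K\}$ acts on marks by translating $B_k$ onto $B_{\sigma(k)}$. It therefore acts on distributions and on data, leaving times and the value $Z=0$ fixed. A prior on $M$-binned distributions is *exchangeable* if it is invariant under every $\sigma$.

A *procedure* is a Markov kernel $Q(\cdot\mid\mathcal D_n)$ from the data to probability distributions on $[0,1]\times(0,1]^d$. Posteriors and point estimators are both procedures. Call $Q$ *$M$-symmetric* if
$$
Q(\sigma\mathcal A\mid\sigma\mathcal D_n)=Q(\mathcal A\mid\mathcal D_n)\tag{2}
$$
for all $\sigma$ and all measurable $\mathcal A$. Let $\mathcal Q_M$ be the set of $M$-symmetric procedures that return $M$-binned distributions. They may depend on $n$, $\rho$ and $g$.

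By (1), the posterior of an exchangeable prior belongs to $\mathcal Q_M$. Here we take the posterior to be the prior if the denominator in Bayes' formula vanishes.

**2.1 Remark** Take any partition of the time axis, and let $\theta_{jk}$ be the mass of time bin $j$ and mark bin $k$. A Dirichlet prior on $\theta$ is exchangeable whenever its parameters $\alpha_{jk}$ do not depend on $k$, and so is any mixture of such priors. This includes the symmetric Dirichlet prior with a random common parameter used in the computations of JMP. The discretised maximum likelihood estimator also belongs to $\mathcal Q_M$, if its mass is spread uniformly within mark bins and its non-uniqueness is resolved symmetrically.

The *flat Dirichlet prior* $\Pi_M$ uses $M$ equal time bins and $\alpha_{jk}=1$. For $d=1$ it is one of the priors of JMP, apart from the choice of $M$.

## 3 Posterior contraction

Fix $d\ge1$, $\rho\in(0,1]$ and $b\ge2$. The following assumptions hold throughout.

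**3.1 Assumption** The density $f_0$ belongs to the class $\mathcal F_\rho$ of densities on $[0,1]^{1+d}$ with $1/b\le f\le b$ and $|f(u)-f(v)|\le b\|u-v\|^\rho$.

**3.2 Assumption** The density $g$ is supported on $[0,1]$, where $1/b\le g\le b$.

Our main result is the following lower bound.

**3.3 Theorem**

*(a) There are densities $f_n\in\mathcal F_\rho$ such that, for every sequence $\delta_n=o(r_n)$,*
$$
\sup_{M\ge1}\ \sup_{Q\in\mathcal Q_M}\ \mathbb E_{f_n}Q\big(\|F-F_n\|_\infty\le\delta_n\mid\mathcal D_n\big)\to0.
$$
*Moreover, there is $c>0$ such that, for all large $n$, every $M$ and every $Q\in\mathcal Q_M$,*
$$
\sup_{x,y}\ \mathbb E_{f_n}Q\big(|F(x,y)-F_n(x,y)|>cr_n\mid\mathcal D_n\big)\ge\tfrac1{100}.
$$

*(b) There is one density $f_*\in\mathcal F_\rho$ such that, for every $A>0$, all procedures $Q_{n,M}\in\mathcal Q_M$ and every $\delta_n=o(r_n/\log^3n)$,*
$$
\mathbb E_{f_*}\max_{M\le n^A}Q_{n,M}\big(\|F-F_*\|_\infty\le\delta_n\mid\mathcal D_n\big)\to0.
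$$

In (b) the maximum is inside the expectation. The statement therefore covers every data-driven choice of $M\le n^A$, and every prior on that range.

The next two theorems show that the bound is sharp.

**3.4 Theorem** *There are $c_0,C>0$ such that, if $M=M_n\to\infty$ and $M^{3+d}\log n\le c_0n$, then*
$$
\sup_{f_0\in\mathcal F_\rho}\mathbb E_0\,\Pi_M\Big(\|F-F_0\|_\infty>C\Big(M^{-1-\rho}+\sqrt{\tfrac{M\log n}{n}}\Big)\ \Big|\ \mathcal D_n\Big)\to0.
$$
*In particular, taking $M$ to be a small multiple of $(n/\log n)^{1/(3+\max(d,2\rho))}$ gives the rate $(\log n/n)^{(1+\rho)/(3+\max(d,2\rho))}$.*

**3.5 Theorem** *Let $\rho<d/2$. There are $C>0$, integers $M_n$ and estimators $\hat F_n\in\mathcal Q_{M_n}$, not depending on $g$, such that*
$$
\sup_{f_0\in\mathcal F_\rho}\mathbb P_0\big(\|\hat F_n-F_0\|_\infty>Cr_n\big)\to0.
$$

Together with Lemma A.2, these results show that the optimal supremum norm rate within $\bigcup_M\mathcal Q_M$ is $r_n$ for $\rho<d/2$ and $s_n$ for $\rho\ge d/2$.

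We now construct the densities in Theorem 3.3. Let
$$
\psi(u)=-\sin(\pi u)\mathbf 1_{\{|u|\le1\}},\qquad 
\Psi(u)=\int_{-\infty}^u\psi=\frac{1+\cos\pi u}{\pi}\mathbf 1_{\{|u|\le1\}}.
$$
Let $\chi$ interpolate linearly the values $0,1,1,0,-1,-1,0$ at $0,1,\dots,6$, and vanish elsewhere. For $0<h\le\min(w,1/12)$ and $(z,z+8w)\subset(0,1)$, define the *bump*
$$
\phi_{h,w,z}(x,y)=a\,\psi\Big(\frac{x-1/2}{h}\Big)\chi\Big(\frac{y_1-z}{w}\Big)+a\,\psi\Big(\frac{y_1-z-7w}{h}\Big),\qquad a=\frac{h^\rho}5.\tag{3}
$$
The first term will defeat procedures with many bins, and the second those with few bins.

A *test density* is $1$ plus a finite or countable sum of bumps whose intervals $(z,z+8w)$ are disjoint. A bump integrates to zero, is bounded by $a$, and has Lipschitz constant at most $5a/h$. Its $\rho$-Hölder constant is therefore at most $1$. At most two bumps contribute to a difference $f(u)-f(v)$, so every test density belongs to $\mathcal F_\rho$.

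In the next two lemmas, $f_0$ is a test density that contains the bump (3).

**3.6 Lemma** *If $2Mh\le1$, there is a set $\mathcal P$ of three points such that every $M$-binned $F$ satisfies $\max_{\mathcal P}|F-F_0|\ge ah/(8\pi)$.*

**3.7 Lemma** *Let $L\ge1$ be an integer with $wM\ge4L$. There is a set $\mathcal P$ of at most $8L$ points such that every $M$-symmetric procedure satisfies*
$$
\mathbb E_0Q\Big(\max_{\mathcal P}|F-F_0|\le\frac{ahw}{128L}\ \Big|\ \mathcal D_n\Big)\le\Big(\frac{11}{12}\Big)^L+\beta,
$$
*where*
$$
\beta=\min\Big\{\frac{n^2}{K},\ K\exp\Big(-\frac1{32(72\,b\,nh^3/K+h)}\Big)\Big\}.
$$

*Proof of Theorem 3.3.* We first show that for each $A'\ge1$ there is $c_{A'}>0$ with the following property. If $n$ is large, $h\le c_{A'}(n\log n)^{-1/(3+d)}$ and $8Lh\le w$, then for every $M$ there is a set $\mathcal P$ of at most $8L$ points such that all $Q\in\mathcal Q_M$ satisfy
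$$
\mathbb E_0Q\Big(\max_{\mathcal P}|F-F_0|\le\frac{h^{1+\rho}w}{640L}\ \Big|\ \mathcal D_n\Big)\le\Big(\frac{11}{12}\Big)^L+n^{-A'}.\tag{4}
$$
If $2Mh\le1$, the left side is zero by Lemma 3.6. Otherwise $wM\ge4L$, so Lemma 3.7 applies, and
$$nh^3/K\le2^dnh^{3+d}\le2^dc_{A'}^{3+d}/\log n.$$
For $K\ge n^{A'+2}$ the first term in $\beta$ is at most $n^{-A'}$. For smaller $K$ the second term is, provided $c_{A'}$ is small. This proves (4).

For (a), use a single bump with $z=0$, $w=1/8$ and $h=c_1(n\log n)^{-1/(3+d)}$. The first assertion follows by letting $n\to\infty$ and then $L\to\infty$. For the second, take $L=1$. One of at most eight points then has failure probability at least $(1/12-1/n)/8$.

For (b), use bumps with $h_m=2^{-m}$ and $w_m=m^{-2}$ for $m\ge10$. They fit side by side because $\sum_m8w_m<1$. Given $n$, take the smallest $m$ with $h_m\le c_{A+1}(n\log n)^{-1/(3+d)}$, and let $L=\lceil12(A+1)\log n\rceil$. The radius in (4) is then of order $r_n/\log^3n$, and the right side is at most $2n^{-A-1}$. Sum over $M\le n^A$. $\square$

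**3.8 Remark** The square bins of JMP have $d=1$ and $M\asymp(n/\log n)^{1/(2+\rho)}$. Apply Lemma 3.7 with $w=1/8$ and $h$ a small multiple of $(M/(n\log n))^{1/3}$. It follows that an exchangeable prior on these bins has worst-case supremum norm exponent at most $(1+\rho)^2/(3(2+\rho))$. This is below the minimax exponent for $\rho<(\sqrt7-1)/2\approx0.82$.

**3.9 Remark** Lemma 3.7 does not require binned output. Taking $h=1/12$, $w=1/8$ and $M\to\infty$ shows that every procedure that is $M$-symmetric for all $M$ is inconsistent in supremum norm at one fixed Lipschitz density.

## 4 Proof of Lemmas

### 4.1 Proof of Lemma 3.6

Put $u_0=z+7w$. The first term of every bump integrates to zero over $x$, and the second over $y_1$. Hence
$$
F_0(1,u,1,\dots,1)=u+ah\,\Psi\big((u-u_0)/h\big),\qquad|u-u_0|\le h.
$$
The interval $(u_0-h,u_0+h)$ contains at most one multiple of $1/M$. So on one of its halves, $u\mapsto F(1,u,1,\dots,1)$ is affine for every $M$-binned $F$.

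Take the three points $u_0$, $u_0\pm h/3$, $u_0\pm2h/3$ in that half. The second difference of $F$ over these points is zero, while that of $F_0$ is $-ah/(2\pi)$. The two second differences differ by at most $4\max_{\mathcal P}|F-F_0|$. $\square$

### 4.2 Proof of Lemma 3.7

There are four steps:

1. an accurate $F$ must favour the correct member of certain pairs of cubes;
2. symmetry turns this into a problem of guessing independent signs;
3. the guess fails when the evidence on each sign is weak;
4. the evidence is weak with probability at least $1-\beta$.

**Step 1.** Each of $[z+w,z+2w]$ and $[z+4w,z+5w]$ contains at least $wM-2\ge wM/2$ intervals of the grid with spacing $1/M$. They therefore contain disjoint half-open intervals $I_1^+,\dots,I_L^+$ and $I_1^-,\dots,I_L^-$, respectively, with end points on the grid and common length
$$v=\lfloor wM/(2L)\rfloor/M\ge w/(4L).$$
For $y_1\in I_r^\pm$ we have $f_0(x,y)=1\pm a\psi((x-1/2)/h)$.

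Pair the cubes in $\{y_1\in I_r^+\}$ with those in $\{y_1\in I_r^-\}$. Denote the pairs by $(B_l^+,B_l^-)$, $l\in\mathcal G_r$, with disjoint index sets $\mathcal G_1,\dots,\mathcal G_L$. Let $J=(1/2-h,1/2]$ and
$$
U_l(F)=P_F(J\times B_l^+)-P_F(J\times B_l^-).
$$
Let $\mathcal P$ consist of the points $(x,u,1,\dots,1)$ with $x$ an end point of $J$ and $u$ an end point of some $I_r^\pm$.

Suppose $\max_{\mathcal P}|F-F_0|\le ahw/(128L)$, which is at most $avh/32$. The true mass of $J\times\{y_1\in I_r^\pm\}$ is $vh(1\pm2a/\pi)$, and its mass under $F$ differs from this by at most $avh/8$. Therefore
$$
\sum_{l\in\mathcal G_r}U_l(F)\ge\Big(\frac4\pi-\frac14\Big)avh\ge avh,\qquad\sum_{l\in\mathcal G_r}|U_l(F)|\le3vh.
$$
The second inequality is the only place where nonnegativity of $P_F$ is used. It remains to bound the probability that
$$
\sum_{l\in\mathcal G_r}U_l(F)>\frac a4\sum_{l\in\mathcal G_r}|U_l(F)|\qquad\text{for all }r=1,\dots,L.\tag{5}
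$$

**Step 2.** Draw $\mathcal D_n$ under $f_0$, and then $F\sim Q(\cdot\mid\mathcal D_n)$. Independently, draw independent uniform signs $\varepsilon_l$. Let $\sigma$ swap $B_l^+$ and $B_l^-$ exactly when $\varepsilon_l=-1$, and put $\mathcal D'=\sigma\mathcal D_n$ and $F'=\sigma F$. Then
$$U_l(F)=\varepsilon_lU_l(F').$$
By (2), the law of $F'$ given $(\varepsilon,\mathcal D')$ is $Q(\cdot\mid\mathcal D')$. Hence $\varepsilon$ and $F'$ are independent given $\mathcal D'$.

Write $e(t)=ah\Psi((t-1/2)/h)$. Given $\varepsilon$, the observations in $\mathcal D'$ are independent, and an observation with mark in $B_l^\pm$ has density $g(t)(t\pm\varepsilon_le(t))$. No other observation has a density that depends on $\varepsilon$. For $Z=0$ this is because swaps preserve the law of $X$. The likelihood of $\varepsilon$ is thus proportional to $\prod_l\exp(\varepsilon_lR_l(\mathcal D')/2)$, where
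$$
R_l(\mathcal D_n)=\sum_{i=1}^n\big(\mathbf 1_{B_l^+}(Z_i)-\mathbf 1_{B_l^-}(Z_i)\big)\lambda(T_i),\qquad\lambda(t)=\log\frac{t+e(t)}{t-e(t)}.
$$
Consequently, given $(\mathcal D',F')$, the signs are independent with means $\mu_l=\tanh(R_l(\mathcal D')/2)$. Note that $|R_l(\mathcal D')|=|R_l(\mathcal D_n)|$.

**Step 3.** Condition on $(\mathcal D',F')$ and suppose that $\max_l|R_l|\le a/2$. Then $|\mu_l|\le a/4$, so (5) implies that each of the independent centred variables
$$
S_r=\sum_{l\in\mathcal G_r}(\varepsilon_l-\mu_l)U_l(F')
$$
is strictly positive. We have
$$\mathbb E(\varepsilon_l-\mu_l)^4=(1-\mu_l^2)(1+3\mu_l^2)\le3(1-\mu_l^2)^2,$$
and hence $\mathbb ES_r^4\le3(\mathbb ES_r^2)^2$. If $S_r$ is not identically zero, the Hölder and Cauchy–Schwarz inequalities give
$$
\tfrac13\mathbb ES_r^2\le\frac{(\mathbb ES_r^2)^3}{\mathbb ES_r^4}\le(\mathbb E|S_r|)^2=4(\mathbb ES_r^-)^2\le4\,\mathbb ES_r^2\ \mathbb P(S_r<0).
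$$
In either case $\mathbb P(S_r>0)\le11/12$. The conditional probability of (5) is therefore at most $(11/12)^L$.

**Step 4.** We show that $\mathbb P_0(\max_l|R_l|>a/2)\le\beta$. The function $\lambda$ vanishes for $|t-1/2|>h$. Elsewhere $0\le e(t)/t\le8ah/\pi$, which gives $0\le\lambda\le6ah\le a/2$.

Thus $|R_l|>a/2$ requires two observed marks in pair $l$. There are at most $K/2$ pairs, and a subject has an observed mark in a given pair with probability at most $2/K$. A union bound gives $n^2/K$.

For the other bound, put $\Lambda=bnh^3/K$. The bound exceeds $1$ if $\Lambda>1/20$, so assume $\Lambda\le1/20$. Then
$$
0\le\mathbb E_0R_l=\frac nK\int2eg\lambda\le24a^2\Lambda\le\frac a4,\qquad
\operatorname{Var}_0R_l\le\frac nK\int2tg(t)\lambda(t)^2\,dt\le72a^2\Lambda.
$$
The centred summands are bounded by $12ah$, so Bernstein's inequality yields
$$
\mathbb P_0\big(|R_l-\mathbb E_0R_l|>a/4\big)\le2\exp\Big(-\frac1{32(72\Lambda+h)}\Big).
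$$
Summing over the pairs completes the proof. $\square$

## 5 Attaining the bounds

In this section $h=1/M$ and $t_j=jh$. We write $\theta_{jk}$ for the mass of the cell $(t_{j-1},t_j]\times B_k$, and call the vertices of these cells *grid points*. Put $q_k=q_{F_0,k}$, $\pi_0=1$, and $\pi_k=1/K$ for $k\ge1$. By Assumption 3.1, $|q_k'|/\pi_k\in[1/b,b]$, and $q_k'/\pi_k$ is $\rho$-Hölder with constant $b$.

Call a sample of size $n$ *regular* if each third of each time bin contains between $nh/(6b)$ and $bnh$ inspection times. By Chernoff's bound, this fails with probability at most $6Me^{-cnh}$. Throughout this section we condition on regular inspection times in $(0,1)$ and take $n$ large. All bounds are uniform in these times and in $f_0\in\mathcal F_\rho$.

### 5.1 Proof of Theorem 3.4

We reparametrise, replace the posterior by a strongly log-concave measure, locate the mean of that measure, and return to the posterior. Log-concave surrogates for posteriors are also used by Nickl and Wang (2024). We assume $c_0\le1$, and no constant below depends on $c_0$.

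**Step 1.** Let $e_0,\dots,e_M$ be the piecewise linear hat functions at $t_0,\dots,t_M$. Put
$$p_{jk}=q_k(t_j),\qquad p_k=\sum_jp_{jk}e_j,\qquad \mathcal I=\{(j,k):p_{jk}>0\},$$
where $k=0$ is included. Then $|\mathcal I|\le n$. For $(j,k)\in\mathcal I$ and $\tau_{jk}=p_{jk}/\pi_k$,
$$
h/b\le\tau_{jk}\le b,\qquad p_{j'k}\le(1+b^2|j-j'|)p_{jk},\qquad\|p_k-q_k\|_\infty\le b\pi_kh^{1+\rho}.\tag{6}
$$

Parametrise a histogram $F$ by $q_{F,k}(t_j)=p_{jk}(1+\xi_{jk})$. This maps the hyperplane $\sum\theta_{jk}=1$ affinely and bijectively onto
$$
\mathcal V=\Big\{\xi\in\mathbb R^{\mathcal I}:\sum_kp_{jk}\xi_{jk}=0\text{ for }j=0,\dots,M\Big\}.
$$
The prior becomes uniform on the convex set $\Theta\subset\mathcal V$ on which all $\theta_{jk}\ge0$.

Let $\beta_k(t)\in\mathbb R^{\mathcal I}$ have entries $e_j(t)p_{jk}/p_k(t)$ at the indices $(j,k)$, and zeros elsewhere. It is a probability vector supported on at most two neighbouring indices, and $q_{F,k}(t)=p_k(t)(1+\beta_k(t)\cdot\xi)$. With $v_i=\beta_{\kappa_i}(T_i)$, the posterior density on $\mathcal V$ is proportional to the log-concave function
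$$\mathbf 1_\Theta(\xi)\prod_i(1+v_i\cdot\xi).$$

Define
$$
m_{jk}=nhp_{jk},\qquad\nu^2=\frac{K\log n}{nh}\le c_0h^2,\qquad\eta_{jk}=\frac{\nu}{\sqrt{\tau_{jk}}}+\frac{h^{1+\rho}}{\tau_{jk}},
$$
and let $D=\operatorname{diag}(m_{jk})$ and $\|\xi\|_\eta=\max|\xi_{jk}|/\eta_{jk}$. By (6), the values of $m_{jk}$ at neighbouring $j$ are comparable, as are those of $\eta_{jk}$. Also
$$
\max\eta_{jk}\to0,\qquad\log n\le m_{jk}\eta_{jk}^2\lesssim nh\pi_kh^{1+\rho}\le m_{jk}\eta_{jk}.\tag{7}
$$

Put
$$
S=\sum_{i,k}\big(\mathbf 1_{\{\kappa_i=k\}}-p_k(T_i)\big)\beta_k(T_i),\qquad\hat H=\sum_iv_iv_i^\top,\qquad H=\sum_{i,k}p_k(T_i)\beta_k(T_i)\beta_k(T_i)^\top.
$$
The vector $\sum_iv_i-S$ has entries $p_{jk}\sum_ie_j(T_i)$, so it is orthogonal to $\mathcal V$.

Both $S_{jk}$ and the at most three nonzero entries in row $(j,k)$ of $\hat H-H$ are sums of $O(nh)$ independent terms bounded by $1$. By (6), each sum has mean $O(nh\pi_kh^{1+\rho})$ and variance $O(m_{jk})$. Bernstein's inequality and (7) show that, with probability tending to one, for all indices,
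$$
|S_{jk}|+|(\hat H-H)_{jk,j'k}|\lesssim m_{jk}\eta_{jk}.\tag{8}
$$
We work on this event. Lemma A.3(i) then gives $\hat H\succeq cD$.

For $u\in\mathbb R^{\mathcal I}$, let $\Gamma u$ be the unique $\xi\in\mathcal V$ with $H\xi-u\perp\mathcal V$. The matrix $\Gamma$ is symmetric and does not depend on the labels.

**Step 2.** Fix $\delta\in(0,1/4]$. Let $\ell\in C^2(\mathbb R)$ equal $\log(1+s)$ for $|s|\le\delta$, with constant second derivative on each of the two remaining half-lines. Then $\ell''\le-1/2$ and
$$
\ell'(s)=1-s+R(s),\qquad|R(s)|\le4\min(s^2,\delta|s|).
$$
Let $\mu$ be the probability measure on all of $\mathcal V$ with density proportional to $\exp\sum_i\ell(v_i\cdot\xi)$, and let $\bar\xi$ be its mean.

We use the following concentration inequality (Ledoux, 2001). Under a density $e^{-W}$ with $\nabla^2W\succeq cI$, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/2}$. In the coordinates $D^{1/2}\xi$ this gives, for every vector $a$,
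$$
\mu\Big(|a\cdot(\xi-\bar\xi)|>t\,\big(\textstyle\sum a_{jk}^2/m_{jk}\big)^{1/2}\Big)\le2e^{-c't^2}.\tag{9}
$$

**Step 3.** The gradient along $\mathcal V$ of the log-density of $\mu$ has mean zero. Substituting the expression for $\ell'$ gives
$$
\bar\xi=\Gamma(S+u),\qquad u=(H-\hat H)\bar\xi+\sum_iv_i\int R(v_i\cdot\xi)\,d\mu.
$$
Let $N=\|\bar\xi\|_\eta$. By (7) and (9), whenever $(v_i)_{jk}>0$ we have $\int(v_i\cdot\xi)^2d\mu\lesssim(1+N)^2\eta_{jk}^2$. By (8), $\sum_i(v_i)_{jk}\lesssim m_{jk}$. Hence, with constants independent of $\delta$,
$$
|u_{jk}|\lesssim m_{jk}\Big(N\eta_{jk}^2+\min\big\{\delta(1+N)\eta_{jk},\ (1+N)^2\eta_{jk}^2\big\}\Big).
$$
The first term of the minimum and Lemma A.3(iii) give
$$N\lesssim1+N\max\eta_{jk}+\delta(1+N).$$
Fixing $\delta$ small, we obtain $N\lesssim1$. The second term of the minimum and (7) now give
$$
|u_{jk}|\lesssim nh\pi_kh^{1+\rho}.\tag{10}
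$$
The same bound holds for $|\mathbb E_0S_{jk}|$.

Consider a grid point $(t_j,y)$ with positive coordinates; there are at most $n$ of these. Then $F(t_j,y)-F_0(t_j,y)=a\cdot\xi$, where $a_{jk}=p_{jk}$ for this $j$ and those $k\ge1$ with $B_k\subset(0,y]$, and all other entries of $a$ vanish. By Lemma A.3(ii),
$$
|(\Gamma a)_{j'k'}|\lesssim\gamma^{|j-j'|}/(nh).
$$
Since $\sum_k\pi_k=2$, it follows from (10) that
$$
a\cdot\bar\xi=\sum_i(\Gamma a)\cdot(v_i-\mathbb E_0v_i)+O(h^{1+\rho}).
$$
The summands are independent and centred, and the $i$th is bounded by $C\gamma^{|j-T_i/h|}/(nh)$. The squares of these bounds sum to $O(1/(nh))$. By Hoeffding's inequality, with probability tending to one the sum is $O(\sqrt{\log n/(nh)})$ at all grid points.

Finally, $\sum a_{jk}^2/m_{jk}\le1/(nh)$. So (9), a union bound and Lemma A.1 give
$$
\mu\Big(\|F-F_0\|_\infty>C\big(h^{1+\rho}+\sqrt{\log n/(nh)}\big)\Big)\le1/n.\tag{11}
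$$
For $\xi\notin\Theta$, the function $F$ here is that of a signed histogram.

**Step 4.** By $N\lesssim1$, (7) and (9), there is a constant $C_1\ge1$ such that the convex set
$$\mathcal B=\{\xi\in\mathcal V:\|\xi\|_\eta\le C_1\}$$
has $\mu(\mathcal B)\ge1-n^{-2}$. On $2\mathcal B$ we have $|v_i\cdot\xi|\le\delta$ for all $i$. We also have $|p_{jk}\xi_{jk}|\lesssim\pi_k(\nu+h^{1+\rho})$ there, so
$$
K\theta_{jk}\ge h/b-C(\sqrt{c_0}\,h+h^{1+\rho})>0
$$
once $c_0$ is small. Thus $2\mathcal B\subset\Theta$, and the posterior is proportional to $\mu$ on $2\mathcal B$.

Let $G(t)=\Pi_M(t\mathcal B\mid\mathcal D_n)$. We have shown that $G(1)/G(2)\ge1-n^{-2}$. On $\Theta$ we have $|p_{jk}\xi_{jk}|\le1$, while $p_{jk}\eta_{jk}\ge h^{1+\rho}/K\ge1/n$. Hence $G(n)=1$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), and $\{(t,\xi):t>0,\ \xi\in t\mathcal B\}$ is convex. So $G$ is log-concave, and
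$$
G(1)\ge\big(G(1)/G(2)\big)^{n-1}G(n)\ge1-1/n.
$$
The posterior and $\mu$ are therefore within $2/n$ in total variation, and the theorem follows from (11). $\square$

### 5.2 Proof of Theorem 3.5

At the resolution we need, the linear estimator of a cell mass has a standard deviation larger than the mass itself. We replace its fluctuation by a variable that is bounded below and has almost the same mean. The product used for this is a relative of the Poisson estimator of an exponential; see Jacob and Thiery (2015).

**Step 1: construction.** Let $\alpha=\min(\rho,d/2-\rho)/3$. For a constant $\epsilon\in(0,1]$ to be fixed in Step 3, put
$$
M_0=(\epsilon n\log n)^{1/(3+d)},\qquad L=\lfloor M_0^\alpha\rfloor,\qquad M=L\lceil M_0/L\rceil,\qquad\omega=\frac h{4bK}.
$$
Then $K/(nh^3)\le2\epsilon\log n$. Group the time bins into blocks of $L$ consecutive bins. For an array indexed by $j$, a bar denotes the average over the block that contains $j$.

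Split the sample into a part $0$ of size $\lfloor n/2\rfloor$ and parts $1,\dots,L$ of size $\lfloor n/(2L)\rfloor$. With probability tending to one every part is regular for its own size, and we condition on such inspection times. Let $\theta^{(l)}$ be the linear estimator of Lemma A.2 computed from part $l$.

If $j$ is the $l$th bin of its block, write
$$
\frac{\theta^{(0)}_{jk}-\bar\theta^{(l)}_{jk}}\omega=\sum_ic_{ij}\mathbf 1_{\{\kappa_i=k\}},\qquad k\ge1.
$$
The coefficients depend neither on $k$ nor on the labels. The block average telescopes, so it involves at most two time bins and carries a factor $1/L$. Thus $O(nh)$ of the $c_{ij}$ are nonzero, and each is $O(1/(\omega nh))$. With constants independent of $\epsilon$,
$$
\max_i|c_{ij}|\lesssim h\log n\to0,\qquad\sum_ic_{ij}^2\lesssim\epsilon K\log n.\tag{12}
$$
Define
$$
V_{jk}=\prod_{i:\kappa_i=k}(1+c_{ij})-1\ \ge-1,\qquad\hat\theta_{jk}=\bar\theta^{(0)}_{jk}+\omega(V_{jk}-\bar V_{jk}).
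$$
Let $\hat F_n$ be the histogram with masses proportional to $\hat\theta_{jk}$. If some part is not regular or some $\hat\theta_{jk}\le0$, use the uniform distribution instead. This estimator belongs to $\mathcal Q_M$.

**Step 2: bias.** Put $\mu_{jk}=\sum_ic_{ij}q_k(T_i)$. The Hölder condition and (16) below give $|\mu_{jk}|\lesssim(Lh)^\rho$ and
$$
\omega\mu_{jk}=\mathbb E_0\big(\theta^{(0)}_{jk}-\bar\theta^{(0)}_{jk}\big)+O(\omega h^\rho/L).
$$
By independence, (12) and $q_k\le b/K$,
$$
\mathbb E_0V_{jk}=\prod_i\big(1+c_{ij}q_k(T_i)\big)-1=\mu_{jk}+O\Big((Lh)^{2\rho}+\frac{\log n}K\Big).
$$
The remainder is $O(h^\rho/L)$, because $L^3\le M^\rho$ and $d>2\rho$. Averaging over the block, we find
$$
\mathbb E_0\bar V_{jk}=O(h^\rho/L),\qquad\mathbb E_0\hat\theta_{jk}=\mathbb E_0\theta^{(0)}_{jk}+O\big(h^{1+\rho}/(KL)\big).\tag{13}
$$

**Step 3: fluctuations.** Put $\zeta=\alpha/(9(3+d))$, so that $L\ge n^{9\zeta}/2$, and fix an integer $s\ge2/\zeta$. Write $\|\cdot\|_s$ for the $L^s$ norm. Since $(1+c)^s\le1+sc+s^2c^2$ for $|sc|\le1$, (12) gives
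$$
\mathbb E_0(1+V_{jk})^s\le\exp\Big(s\mu_{jk}+s^2\sum_ic_{ij}^2q_k(T_i)\Big)\le2n^{Cs^2\epsilon}.
$$
Fix $\epsilon$ so that $Cs\epsilon\le\zeta/2$. There are at most $n$ cells, so $V^*=\max_{j,k}(1+V_{jk})$ satisfies $\|V^*\|_s\le2n^\zeta$.

For martingale differences $d_i$ we have $\|\sum d_i\|_s\le C_s(\sum\|d_i\|_s^2)^{1/2}$, by Burkholder (1973) and Minkowski's inequality. We apply this twice.

First, $V_{jk}$ uses only time bins $j-1$ and $j$ of part $0$, together with part $l$. Within a block, the $V_{jk}$ with $j$ even are therefore independent, and so are those with $j$ odd. Hence
$$\|\bar V_{jk}-\mathbb E_0\bar V_{jk}\|_s\lesssim n^\zeta L^{-1/2}.$$

Second, for a grid point $(t_j,y)$ let $W_{jy}=\sum_{k:B_k\subset(0,y]}V_{jk}$. Deleting the factor of subject $i$ changes $W_{jy}$ by at most $2|c_{ij}|V^*$, and leaves a variable that does not involve $\kappa_i$. If the labels are revealed one at a time, the $i$th martingale difference thus has norm at most $4|c_{ij}|\,\|V^*\|_s$. By (12),
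$$\|W_{jy}-\mathbb E_0W_{jy}\|_s\lesssim n^\zeta\sqrt{K\log n}.$$

By Markov's inequality, each of these at most $2n$ variables exceeds $n^\zeta$ times its norm with probability at most $n^{-2}$. So, with probability tending to one,
$$
\max_{j,k}\bar V_{jk}<1,\qquad\max_{j,y}|W_{jy}-\mathbb E_0W_{jy}|\lesssim L\sqrt K.\tag{14}
$$

**Step 4: conclusion.** The variable $\bar\theta^{(0)}_{jk}/\omega$ has mean at least $3$ and variance $O(\log n/L^2)$. It is a sum of independent terms of size $O(h\log n/L)$. By Bernstein's inequality, with probability tending to one it is at least $2$ for all $j,k$. Together with (14) and $V_{jk}\ge-1$, this makes every $\hat\theta_{jk}$ positive.

Let $\hat G$ and $F^{(0)}$ be the cumulative functions of $\hat\theta$ and $\theta^{(0)}$. The two arrays have the same sum over each block. At a grid point, only the at most $KL$ cells of one incomplete block contribute to $\hat G-F^{(0)}$. So (13) and (16) give
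$$\mathbb E_0\hat G-F_0=O(h^{1+\rho})\quad\text{at all grid points}.$$

Further, $\hat G(t_j,y)$ is a convex combination of two values of $F^{(0)}$, plus $\omega$ times a sum of at most $L$ terms $W_{j'y}-\bar W_{j'y}$. By (14) and Hoeffding's inequality, with probability tending to one, at all grid points,
$$
|\hat G-\mathbb E_0\hat G|\lesssim\sqrt{\frac{\log n}{nh}}+\omega L^2\sqrt K\lesssim h^{1+d/2}(\log n+L^2)\lesssim h^{1+\rho}.
$$
The last step uses $2\alpha<d/2-\rho$. In particular the total mass of $\hat G$ is $1+O(h^{1+\rho})$, so normalising does not change the order of the error. Lemma A.1 and $h^{1+\rho}\asymp r_n$ finish the proof. $\square$

## 6 Discussion

Once the bins may be retuned, the Dirichlet posterior does better than the rate conjectured in JMP for every $\rho\in(0,1]$. For a scalar mark it is minimax in supremum norm when $\rho\ge1/2$. Below $1/2$, no exchangeable prior on a regular grid of mark bins is minimax, and a prior on polynomially many grid sizes does not help. For marks of dimension three or more, this failure occurs for all $\rho\le1$. This gives a theoretical reason to use priors that take account of which mark bins are adjacent.

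Several questions remain open.

- We have not shown that the graph-Laplacian prior beats $r_n$.
- For $\rho<d/2$, a factor $(\log n)^{2(1+\rho)/(3+d)}$ separates our upper bound for the Dirichlet posterior from $r_n$. The estimator of Theorem 3.5, which closes this gap within $\mathcal Q_M$, is not Bayesian.
- Both upper bounds use knowledge of $\rho$.
- We have not determined the exact rate for the bin size used in JMP.
- The lower bounds concern the supremum norm and the worst point. They make no claim about a prescribed point or about integrated losses.

## A Technical proofs

We use the notation of Section 5.

**A.1 Lemma** *If $F$ is the cumulative function of a possibly signed histogram on cells of side $h$, then*
$$
\|F-F_0\|_\infty\le\max_{\text{grid}}|F-F_0|+Ch^{1+\rho}.\tag{15}
$$

*Proof.* Let $F^*$ be obtained by averaging $f_0$ over each cell. It agrees with $F_0$ at grid points. At any other point, only the cells cut by the boundary of the corresponding orthant contribute to $F^*-F_0$. Their total volume is $O(h)$, and the two densities differ by $O(h^\rho)$. Finally, $F-F^*$ is multilinear on each cell, so its absolute value is largest at a grid point. $\square$

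For a regular sample, average the points $(T_i,\mathbf 1_{\{\kappa_i=k\}})$ over the first third of time bin $j$, and again over the last third. Let $\hat q_{jk}$ be the value at $t_j$ of the line through these two averages, and put $\hat q_{0k}=0$. The *linear estimator* is the signed histogram $\tilde F$ with masses $\hat q_{jk}-\hat q_{j-1,k}$, $k\ge1$. It is symmetric in the mark bins.

**A.2 Lemma** *Given regular inspection times,*
$$
\mathbb E_0\hat q_{jk}=q_k(t_j)+O(h^{1+\rho}/K).\tag{16}
$$
*The minimax supremum norm rate over $\mathcal F_\rho$ is $s_n$. It is attained by $\tilde F$, and also by a nonnegative histogram estimator that is not required to be symmetric.*

*Proof.* We have $\hat q_{jk}=\sum_iw_{ij}\mathbf 1_{\{\kappa_i=k\}}$, with weights supported on time bin $j$ that satisfy
$$|w_{ij}|\lesssim1/(nh),\qquad \sum_iw_{ij}=1,\qquad \sum_iw_{ij}(T_i-t_j)=0.$$
Taylor's formula gives (16). For $M\le n$, Hoeffding's inequality at the grid points and (15) give
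$$\|\tilde F-F_0\|_\infty\lesssim h^{1+\rho}+\sqrt{\log n/(nh)}$$
with probability tending to one. For $h\asymp(\log n/n)^{1/(3+2\rho)}$ this is $O(s_n)$. A probability histogram closest to $\tilde F$ in supremum norm has the same rate, by comparison with $F^*$.

For the lower bound, take the uniform density and $N\asymp1/h$ densities $1+\frac15h^\rho\psi((x-x_j)/h)$, whose perturbations have disjoint supports in $[1/4,3/4]$. Their distribution functions are separated by a multiple of $h^{1+\rho}$. Under each of them $Y$ is uniform and independent of $X$, so only the indicators $\mathbf 1_{\{X_i\le T_i\}}$ are informative. The Kullback–Leibler divergences from the uniform case are therefore $O(nh^{3+2\rho})$. If $h$ is a small multiple of $(\log n/n)^{1/(3+2\rho)}$, they are at most $\frac1{10}\log N$. By Fano's inequality, every test between these hypotheses, randomised or not, has maximal error probability bounded away from zero (Tsybakov, 2009, Chapter 2). $\square$

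**A.3 Lemma** *In the setting of Section 5.1, there are constants $c,C>0$ and $\gamma\in(0,1)$ such that*

*(i) $cD\preceq H\preceq CD$;*

*(ii) $\displaystyle|\Gamma_{jk,j'k'}|\lesssim\gamma^{|j-j'|}\Big(\frac{\mathbf 1_{\{k=k'\}}}{m_{jk}}+\frac1{nh}\Big)$;*

*(iii) $\displaystyle\|\Gamma u\|_\eta\lesssim\max_{j,k}\frac{|u_{jk}|}{m_{jk}\eta_{jk}}$.*

*Proof.* (i) We have
$$\xi^\top H\xi=\sum_{i,k}\frac{A_k(T_i)^2}{p_k(T_i)},\qquad A_k=\sum_je_jp_{jk}\xi_{jk}.$$
By Cauchy–Schwarz, $A_k^2/p_k\le\sum_je_jp_{jk}\xi_{jk}^2$, which gives the upper bound.

On each time bin $A_k$ is affine. For $t$ in the first third and $t'$ in the last third of bin $j$, we therefore have
$$A_k(t)^2+A_k(t')^2\gtrsim A_k(t_{j-1})^2+A_k(t_j)^2.$$
By regularity there are at least $nh/(6b)$ disjoint pairs of such inspection times. By (6), $p_k$ is bounded on the bin by a constant times each of its nonzero end values. This gives the lower bound.

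(ii) We adapt the polynomial approximation argument for inverses of band matrices (Demko, Moss and Smith, 1984) to the constraints that define $\mathcal V$. Put
$$G=I-C^{-1}D^{-1/2}HD^{-1/2}.$$
By (i), $\|G\|\le\gamma_0$ for some $\gamma_0\in(0,1)$. The entries of $G$ vanish unless $k=k'$ and $|j-j'|\le1$.

Let $U$ be the matrix whose $j$th column has entries $\sqrt{p_{jk}}$ at the indices $(j,k)$, and zeros elsewhere. Its columns are orthonormal, and $P=I-UU^\top$ is the orthogonal projection onto $D^{1/2}\mathcal V$. The Neumann series on this subspace gives
$$
D^{1/2}\Gamma D^{1/2}=C^{-1}\sum_{r\ge0}(PG)^rP.
$$
Expand each term according to the first and last factors $P$ from which $-UU^\top$ is taken:
$$
(PG)^rP=G^r+\sum_{a,a'\ge0,\ a+a'\le r}G^aU\,C_{a,a'}\,U^\top G^{a'}.
$$
Here $C_{a,a'}=-I$ if $a+a'=r$, and $C_{a,a'}=U^\top G(PG)^{r-a-a'-1}U$ otherwise. In both cases $\|C_{a,a'}\|\le\gamma_0^{r-a-a'}$.

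Row $(j,k)$ of $G^a$ has Euclidean norm at most $\gamma_0^a$, and is supported on $\{(j',k):|j'-j|\le a\}$. By (6), the same row of $G^aU$ has norm at most $\gamma_0^a\sqrt{(1+b^2a)p_{jk}}$. Hence
$$
\big|((PG)^rP)_{jk,j'k'}\big|\lesssim\gamma_0^r\Big(\mathbf 1_{\{k=k'\}}+(1+r)^3\sqrt{p_{jk}p_{j'k'}}\Big).
$$
This entry vanishes for $r<|j-j'|$, because $P$ does not mix different values of $j$. Sum over $r\ge|j-j'|$, divide by $\sqrt{m_{jk}m_{j'k'}}$, and use (6). This proves (ii) for any fixed $\gamma\in(\gamma_0,1)$.

(iii) Suppose $|u_{jk}|\le m_{jk}\eta_{jk}$ for all indices. By (ii),
$$
|(\Gamma u)_{jk}|\lesssim\sum_{j'}\gamma^{|j-j'|}\Big(\frac{\tau_{j'k}\eta_{j'k}}{\tau_{jk}}+\sum_{k'}\pi_{k'}\tau_{j'k'}\eta_{j'k'}\Big),
$$
where only indices in $\mathcal I$ occur. Since $\tau_{jk}\eta_{jk}=\nu\sqrt{\tau_{jk}}+h^{1+\rho}$, (6) bounds the right side by a multiple of $\eta_{jk}+\nu+h^{1+\rho}\lesssim\eta_{jk}$. $\square$

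## References

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47, 720–757.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.* 42, 2058–2091.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Stat.* 14, 801–834.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57, 266–275.

Groeneboom, P., Jongbloed, G. and Witte, B. I. (2011). Smooth plug-in inverse estimators in the current status continuous mark model. arXiv:1102.1875.

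Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008). Current status data with competing risks: consistency and rates of convergence of the MLE. *Ann. Statist.* 36, 1031–1063.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26, 37–51.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43, 2259–2295.

Hudgens, M. G., Maathuis, M. H. and Gilbert, P. B. (2007). Nonparametric estimation of the joint distribution of a survival time subject to interval censoring and a continuous mark variable. *Biometrics* 63, 372–380.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43, 769–784.

Jongbloed, G., van der Meulen, F. and Pang, L. (2019). Bayesian nonparametric estimation in the current status continuous mark model. arXiv:1911.10387.

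Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Maathuis, M. H. and Wellner, J. A. (2008). Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. *Scand. J. Statist.* 35, 83–103.

Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26, 1031–1112.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
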